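# The Bit Rate of Long Videos with Smooth Motion: Sharp Bounds for Layered Cartoon Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to constant factors, the worst-case number of bits per frame needed to code a long video with mean squared error $\varepsilon^2$. The videos consist of a fixed number of layers, whose outlines and textures have uniformly bounded $C^s$ regularity in every frame, $s\ge2$. Between frames, each layer undergoes a motion and a lighting change of bounded $C^m$ regularity, $m>s$. Areas change by at most a factor $Z$ between any two frames. The rate is shown to be of order $\min\{\varepsilon^{-2/s},(Z\varepsilon^{-2-2/s})^{1/(m+1)}\}$. For $C^2$ cartoons and fixed finite $Z$ this is $\varepsilon^{-3/(m+1)}$, strictly between the cost $\varepsilon^{-2/m}$ of a motion field and the cost $\varepsilon^{-1}$ of a picture. For fixed finite $Z$ we also find how the cost of prediction grows with the length of the sequence, and how long a group of pictures must be to reach the optimal rate. The bounds concern description length, with no constraint on computation.**

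***Index Terms*—Video coding, metric entropy, motion compensation, cartoon images, drift, group of pictures.**

## I. Introduction

The subject of this paper is the number of bits per frame required by a video made of piecewise smooth pictures in smooth motion. For a single picture the answer is classical. A *cartoon* with $C^s$ edges and $C^s$ regions needs of the order of $\varepsilon^{-2/s}$ bits at squared error $\varepsilon^2$ [3], [4]. This figure is the benchmark for geometric image representations.

Video coders try to pay this price only rarely. Rahmoune, Vandergheynst and Frossard [1], [2], for instance, extend spatial atoms along motion trajectories through a group of pictures (GOP), and send the motion as side information. One may hope that, in a long sequence, only the cost of the motion remains. When the previous frame is known exactly, a $C^m$ motion can be described well enough with $\varepsilon^{-2/m}$ bits. A decoder does not know the previous frame exactly, however, and its errors accumulate. The question is whether this *drift* is a defect of particular coders or a cost that every coder must pay.

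In this paper we answer the question for a layered model in the style of Wang and Adelson [5]. The model allows occlusions, nonrigid motion and smooth lighting changes. We assume that the layers keep bounded $C^s$ regularity in all frames, that the changes between frames are bounded in $C^m$, and that $m>s\ge2$. If areas vary by at most a factor $Z$ over the sequence, we prove that the worst-case number of bits per frame of a long video is of order

$$R=\min\Big\{K,\ (ZK^{s+1})^{1/(m+1)}\Big\},\qquad K=\varepsilon^{-2/s}. \tag{1}$$

The constants do not depend on $\varepsilon$ or $Z$, and there are no logarithmic factors. For fixed finite $Z$, drift therefore changes the exponent of the rate for every coder. Any fixed GOP size loses a further power of $1/\varepsilon$. For unlimited $Z$, motion compensation gains at most a constant factor in the worst case.

The lower bound uses an edge as a recording tape. The motion writes details on one part of the edge, far below the distortion level. It then carries them to another part, where it compresses them along the edge until they become visible. The upper bound combines unbiased quantization of the motion with occasional corrections of the outlines. These corrections never create new errors, so their number is controlled by the total area of the errors that the motion introduces.

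Approximation theory has mostly modelled a video as a piecewise smooth function on a fixed cube. Optimal or nearly optimal rates for that model are known for surflets [6], shearlets [7] and related systems [8]. It does not describe the transport of a picture through an unbounded number of frames. Motion compensation has been analyzed for stationary random images with a given distribution of displacement errors [9], [10]. The closest study of long sequences is that of Cunha, Do and Vetterli [11], where a camera performs a random walk in front of a random scene. New picture content enters there through a changing field of view or a changing scene. In our lower bound the whole scene stays in view and is only deformed. Related effects are known for Wiener processes [12], and for finite-dimensional dynamical systems, where expansion forces a positive bit rate [13]. Our coder uses Maurey's random approximation [14], tree coding of wavelet coefficients [15] and conditional replenishment [16]. To our knowledge, the law (1) and the tape construction are new.

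Section II defines the model. The coder is described in Section III and the tape in Section IV. Section V proves the main theorems and draws their consequences for GOP size and scalability.

## II. Preliminaries

### A. The Video Model

Pictures are functions on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. We write $|E|$ for area, $\triangle$ for symmetric difference and $\|\cdot\|$ for the $L^2$ norm. For $t>0$ and $k=\lceil t\rceil-1$, the $C^t$ norm is the maximum of the uniform norms of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of those of order $k$.

We fix real numbers $m>s\ge2$, an integer $\nu\ge1$, and a constant $A$ that is sufficiently large in terms of $s$ and $m$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these four parameters. The accuracies $\varepsilon$ and $\delta$ are assumed smaller than a constant of the same kind.

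A *texture* is a function $f$ with $\|f\|_{C^s}\le A$. A *shape* is a set $B=\{g>0\}$, where $\|g\|_{C^s}\le A$ and $|g|+|\nabla g|\ge1/A$. The empty set and the whole torus are shapes. A *motion* is a diffeomorphism $\varphi(x)=x+v(x)$ of $\mathbb T$, where $v:\mathbb T\to\mathbb R^2$, $\|v\|_{C^m}\le A$ and $\det D\varphi\ge1/A$.

*Definition 1 (Layer):* Let $1\le Z\le\infty$. A layer of length $T$ and zoom range $Z$ consists of shapes $B_0,\dots,B_T$, textures $f_0,\dots,f_T$, motions $\varphi_n=\mathrm{id}+v_n$, and lighting changes $\ell_n$ with $\|\ell_n\|_{C^m}\le A$. For $1\le k\le n\le T$ they satisfy

$$B_n=\varphi_n^{-1}(B_{n-1}),\qquad f_n=f_{n-1}\circ\varphi_n+\ell_n\quad\text{on }B_n, \tag{2}$$

$$1/Z\le\det D(\varphi_k\circ\dots\circ\varphi_n)\le Z. \tag{3}$$

The pair $(B_0,f_0)$ is its *initial state*.

*Definition 2 (Video):* A video is formed by $\nu$ layers, each with its own motions. Its frame $F_n$ equals $f_n^i(x)$ at $x$, where $i$ is the first layer with $x\in B^i_n$. It equals zero where no layer is present.

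An ordinary cartoon carried by one motion is obtained from two layers on opposite sides of an edge. Layers with different motions produce occlusions. The case $Z=1$ is area-preserving motion.

The distortion of a reconstruction is

$$\frac1T\sum_{n=1}^T\|F_n-\tilde F_n\|^2.$$

Let $H(\varepsilon,T,Z)$ be the binary logarithm of the least number of reconstructions needed to approximate every video with distortion at most $\varepsilon^2$. Let $H_0(\varepsilon,T,Z)$ be the same quantity for videos with prescribed initial states, maximized over these states. Thus $H_0$ is the cost when the decoder knows the initial scene exactly.

### B. Basic Properties

*Property 1 (Shapes and textures):* Let $B$ be a shape and $0<r\le1$.

- (a) The $r$-neighborhood of $\partial B$ has area $O(r)$.
- (b) A disc of radius $r$ centered in $B$ meets $B$ in area $\gtrsim r^2$.
- (c) With $O(K)$ bits one can specify a *bracket* for $B$, that is, sets $B^-\subset B\subset B^+$ with $|B^+\setminus B^-|\le\varepsilon^2$. With $O(K)$ bits one can also specify a texture with uniform error $\varepsilon$.

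*Proof:* The implicit function theorem gives $r_0\gtrsim1$ such that, in every square of side $r_0$, the set $B$ is empty, is full, or is one side of a graph with bounded $C^s$ norm. This gives (a) and (b).

By [3], a ball of $C^s$ on a $d$-dimensional cube is covered by $\exp(O(\eta^{-d/s}))$ sets of uniform diameter $\eta$. Apply this to the local graphs with $d=1$ and $\eta\asymp\varepsilon^2$, and to the textures with $d=2$ and $\eta=\varepsilon$. ∎

*Property 2 (Varshamov–Gilbert bound [17, Lemma 2.9]):* For $L\ge8$, the set $\{0,1\}^L$ contains at least $2^{L/8}$ words at mutual Hamming distance at least $L/8$.

## III. The Coding Scheme

Layers are coded separately. The scheme has an accuracy parameter $\delta$, and we put

$$r=\delta^{2/m}.$$

Since $m>2$, the ratio $\delta/r$ tends to zero with $\delta$.

### A. Description of the Motion

The motion is described twice. The first description is very accurate near the edges. The second is almost unbiased everywhere.

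*Lemma 1 (Two descriptions):*

(a) To each pair $(v,B)$, with $\|v\|_{C^m}\le A$ and $B$ a shape, one can assign a word of $O(1/r)$ bits so that two pairs with the same word satisfy

$$|v-v'|\lesssim\delta\ \text{ on }\mathbb T,\qquad |v-v'|\lesssim\delta^2\ \text{ within distance $r$ of }\partial B\cup\partial B'. \tag{4}$$

(b) There is a prefix code with the following property. Each scalar or vector function $v$ with $\|v\|_{C^m}\le A$ has a random codeword, of expected length $O(1/r)$, that determines a function $\tilde v$ with

$$\|\tilde v-v\|_\infty\lesssim\delta\ \text{ always},\qquad\|\mathbb E\tilde v-v\|_\infty\lesssim\delta^2. \tag{5}$$

*Proof:* Expand each component of $v$ in periodized, compactly supported, continuous wavelets with more than $m$ vanishing moments, normalized in $L^\infty$ [18]. Level $j$ has $O(4^j)$ wavelets. Their supports have diameter $O(2^{-j})$ and bounded overlap, and their coefficients are $O(2^{-jm})$. Choose an integer $J$ with $2^{-Jm}\asymp\delta$, so that $4^J\asymp1/r$.

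(a) For $j\le J$, round the coefficients to multiples of $2^{-Jm}2^{j-J}$. This takes $O(\sum_{j\le J}4^j(1+J-j))=O(4^J)$ bits and determines $v$ within $O(\delta)$.

Next, list the dyadic squares of side at least $2^{-2J}$ that meet the $r$-neighborhood of $\partial B$. By Property 1(a), there are $O(2^j)$ of side $2^{-j}$. They form a quadtree with $O(4^J)$ nodes, which takes $O(4^J)$ bits.

For $j\le2J$, take the $O(2^j)$ wavelets of level $j$ whose supports meet a listed square of side $2^{-2J}$. Round their coefficients to multiples of $2^{-2Jm}2^{j-2J}$. This takes $O(\sum_{j\le2J}2^j(1+2J-j))=O(4^J)$ bits. It determines $v$ within $O(\delta^2)$ on these smallest squares, which proves (4).

(b) Put $a=(m-2)/2$ and $q_j=2^{-Jm-a|j-J|}$. For $j\le2J$, round each coefficient at random to one of the two adjacent multiples of $q_j$, preserving its mean. Discard the finer levels. We have $\sum_jq_j\lesssim\delta$, and the discarded part is $O(\delta^2)$. This proves (5).

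The levels $j\le J$ again take $O(4^J)$ bits. At level $J+i$, with $i\ge1$, the integer multiplier is bounded. It is nonzero with probability $O(2^{-(m-a)i})=O(2^{-(2+a)i})$.

Distribute the indices of these levels into $O(4^J)$ fixed bins, each with at most $4^i$ indices of level $J+i$ for every $i$. In each bin, list the nonzero multipliers and then an end mark. An entry of level $J+i$ takes $O(i)$ bits. The expected cost of a bin is therefore

$$O\Big(1+\sum_{i\ge1}i\,4^i\,2^{-(2+a)i}\Big)=O(1).\qquad∎$$

### B. Coding the Shapes

A quantized sequence of motions need not satisfy (3). The decoder therefore uses an admissible sequence that agrees with the received words. It transports its current estimate of the shape, and receives a bracket when the error becomes too large. It keeps its estimate inside the uncertain part of the bracket, so that a correction can only remove errors.

**Algorithm 1** The Shape Coder

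INPUT: The shapes and motions of a layer with $Z<\infty$, and the accuracies $\varepsilon,\delta$.

OUTPUT: A bitstream and decoded sets $\tilde B_n$.

PROCEDURE

1. For each $n$, send the word of $(v_n,B_n)$ from Lemma 1(a). Encoder and decoder select, by a fixed rule, a layer of zoom range $Z$ with these words. Denote its motions by $\varphi^\circ_n=\mathrm{id}+v_n^\circ$.
2. Send a bracket for $B_0$ and set $\tilde B_0=B_0^-$.
3. For $n=1$ to $T$:
   - Set $\tilde B_n=(\varphi_n^\circ)^{-1}(\tilde B_{n-1})$.
   - Send one bit stating whether $|\tilde B_n\triangle B_n|>2\varepsilon^2$.
   - If so, send a bracket for $B_n$ and replace $\tilde B_n$ by $(\tilde B_n\cup B_n^-)\cap B_n^+$.

The selection in Step 1 is possible because the true layer qualifies.

*Lemma 2 (The cost of the shapes):* Algorithm 1 gives $|\tilde B_n\triangle B_n|\le2\varepsilon^2$ for all $n$, and uses

$$O\big(T/r+ZK+ZKT\delta^2/\varepsilon^2\big) \tag{6}$$

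bits. If $B_0$ is known, $\tilde B_0=B_0$, and no bracket is sent, then it uses $O(T/r)$ bits and gives $|\tilde B_n\triangle B_n|\lesssim ZT\delta^2$.

*Proof:* We first bound the new error introduced at frame $n$,

$$E_n=(\varphi_n^\circ)^{-1}(B_{n-1})\,\triangle\,B_n .$$

If $x\in E_n$, exactly one of $\varphi_n(x)$ and $\varphi_n^\circ(x)$ lies in $B_{n-1}$. The map $\varphi_n^{-1}$ has a bounded Lipschitz constant and sends $\partial B_{n-1}$ to $\partial B_n$. Hence

$$\operatorname{dist}(x,\partial B_n)\lesssim|v_n(x)-v^\circ_n(x)|.$$

The first bound in (4) makes this distance smaller than $r$. The second then makes it $O(\delta^2)$. Property 1(a) gives $|E_n|\lesssim\delta^2$.

We now weight each point by the largest magnification that it will undergo. For $n\le l$, let $\Psi_{n,l}=(\varphi^\circ_{n+1}\circ\dots\circ\varphi^\circ_l)^{-1}$, with $\Psi_{n,n}=\mathrm{id}$, and put

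$$\lambda_n=\max_{n\le l\le T}\det D\Psi_{n,l}.$$

By (3), $1\le\lambda_n\le Z$. The chain rule gives $\lambda_{n-1}\ge(\lambda_n\circ\Psi_{n-1,n})\det D\Psi_{n-1,n}$. Thus every measurable set $E$ satisfies

$$\int_{\Psi_{n-1,n}(E)}\lambda_n\le\int_E\lambda_{n-1}. \tag{7}$$

Let $D_n=\tilde B_n\triangle B_n$ be the error set after frame $n$ has been processed, and let $P_n=\int_{D_n}\lambda_n$. Before a possible correction, the error set is contained in $\Psi_{n-1,n}(D_{n-1})\cup E_n$. By (7), its weighted area is at most $P_{n-1}+O(Z\delta^2)$.

A correction intersects the error set with $B_n^+\setminus B_n^-$. It reduces the area from more than $2\varepsilon^2$ to at most $\varepsilon^2$, and so reduces the weighted area by at least $\varepsilon^2$. Since $P_0\le Z\varepsilon^2$ and $P_T\ge0$, there are at most $Z+O(ZT\delta^2/\varepsilon^2)$ corrections. Each costs $O(K)$ bits, which proves (6).

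In the second case $P_0=0$, and $|D_n|\le P_n\lesssim Zn\delta^2$. ∎

The decoder finally selects, by a fixed rule, a layer that produces the same complete bitstream, and has the same $B_0$ if that is known. Denote its shapes and motions by $B_n'$ and $\varphi_n'=\mathrm{id}+v_n'$. Both layers lead to the same sets $\tilde B_n$. Hence $|B_n\triangle B_n'|$ is at most twice the error bound of Lemma 2.

### C. Coding the Textures

Textures are sent once every $G$ frames and are transported in between. Unbiased rounding makes the transport errors add like the steps of a random walk.

*Lemma 3 (The cost of the textures):* Suppose that the decoder knows the shapes $B_n'$ and motions $\varphi_n'$ of a layer such that, for every $n$, we have $|B_n\triangle B'_n|\lesssim\varepsilon^2$ and the pairs $(v_n,B_n)$, $(v_n',B_n')$ satisfy (4). Let $G$ be an integer with

$$1\le G\le\min\{\varepsilon^2/\delta^2,\ 1/\varepsilon\}. \tag{8}$$

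Then a random message of expected length $O(T/r+K\lceil T/G\rceil)$ determines functions $\tilde f_n$, bounded by $A$, with

$$\mathbb E|\tilde f_n(x)-f_n(x)|^2\lesssim\varepsilon^2\qquad(x\in B_n',\ 1\le n\le T).$$

If $f_0$ is known and $T\le G$, the expected length is $O(T/r)$.

*Proof:* Send independent random descriptions $\tilde v_n$ and $\tilde\ell_n$ from Lemma 1(b). For each multiple $n_0$ of $G$ with $0\le n_0<T$, send a function $\hat f_{n_0}$ within uniform distance $\varepsilon$ of $f_{n_0}$, unless $f_{n_0}$ is known. This gives the stated lengths.

Define

$$\tilde\varphi_n(x)=\begin{cases}x+v_n'(x),&\operatorname{dist}(x,\partial B_n')\le r,\\ x+\tilde v_n(x),&\text{otherwise.}\end{cases}$$

This map sends $B_n'$ into $B_{n-1}'$. In the first case this follows from (2). In the second, $\varphi_n'(x)$ lies in $B'_{n-1}$ at distance $\gtrsim r$ from the boundary, while $|\tilde v_n-v_n'|\lesssim\delta$. By (4) and (5), we can write $\tilde\varphi_n=\varphi_n+\xi_n$, where at every point

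$$|\xi_n|\lesssim\delta,\qquad|\mathbb E\xi_n|\lesssim\delta^2. \tag{9}$$

Consider next $h_k=f_{k-1}\circ\varphi_k+\ell_k-f_k$. It has bounded $C^2$ norm and vanishes on the open set $B_k$. By Property 1(b) and $|B_k'\setminus B_k|\lesssim\varepsilon^2$, every point of $B_k'$ is within $O(\varepsilon)$ of $B_k$. Taylor's formula gives

$$|h_k|\lesssim\varepsilon^2\quad\text{on }B_k'. \tag{10}$$

Let $n_0<n\le n_0+G$ and $x\in B_n'$. Follow the trajectory $X_n=x$, $X_{k-1}=\tilde\varphi_k(X_k)$, so that $X_k\in B_k'$ throughout. The decoder computes

$$\hat f_{n_0}(X_{n_0})+\sum_{k=n_0+1}^n\tilde\ell_k(X_k)$$

and clips it to $[-A,A]$ to obtain $\tilde f_n(x)$. Clipping does not increase the error. Up to a term bounded by $\varepsilon$, the error before clipping is

$$\sum_{k=n_0+1}^n\big[f_{k-1}(X_{k-1})+\tilde\ell_k(X_k)-f_k(X_k)\big].$$

By (9), (10) and $\delta\le\varepsilon$, the $k$-th term equals $d_k+O(\varepsilon^2)$, where

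$$d_k=\nabla f_{k-1}(\varphi_k(X_k))\cdot\xi_k(X_k)+(\tilde\ell_k-\ell_k)(X_k).$$

The point $X_k$ depends only on the random descriptions with index greater than $k$. Conditionally on these, $d_k$ has size $O(\delta)$ and mean $O(\delta^2)$. After their conditional means are subtracted, the $d_k$ are orthogonal. By (8),

$$\mathbb E|\tilde f_n(x)-f_n(x)|^2\lesssim\varepsilon^2+G\delta^2+G^2\varepsilon^4\lesssim\varepsilon^2.\qquad∎$$

The frames are assembled from the pairs $(B_n',\tilde f_n)$ of all layers. Outside a set of area $O(\varepsilon^2)$, the visible layer is the correct one. The expected distortion is therefore $O(\varepsilon^2)$. By Markov's inequality, some outcome has both its length and its distortion at most three times their expectations. The encoder sends that outcome, so the final code is deterministic.

## IV. An Edge as a Recording Tape

### A. Construction

We now write $(x,y)$ for the two coordinates on $\mathbb T$. The construction depends on a large integer $N$ and two speeds $V,U$ with

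$$0<V\le U\le1,\qquad V^{s+1}\ge N^{s-m}. \tag{11}$$

Data are written on $I_1=[-1/8,1/8]$ and displayed on $I_2=[3/8,5/8]$. Fix smooth functions $b_1,b_2$ on the circle, with values in $[0,1]$ and disjoint supports, such that $b_i=1$ on $I_i$. Put

$$u_1=V+(1-V)b_1,\qquad u_2=V+(U-V)b_2.$$

The *speed* and the *gain* of the tape are

$$u=\frac{u_1u_2}{V}=u_1+u_2-V,\qquad Y=\frac{N^{-m}}{u_1}\Big(\frac{u_2}{V}\Big)^s. \tag{12}$$

On $I_1$ we have $u=1$ and $Y=N^{-m}$. On $I_2$ we have $u=U$ and $Y=\eta$, where

$$\eta=N^{-m}V^{-s-1}U^s. \tag{13}$$

Outside the support of $b_2$ we have $Y=N^{-m}/u$. Outside the support of $b_1$ we have $Y=N^{-m}V^{-s-1}u^s$. In both cases, (11) gives

$$Y\le(u/N)^s\le1. \tag{14}$$

Fix a nonzero smooth function $\beta$, supported in $(0,1)$, with $0\le\beta\le1$. Given bits $\sigma_i\in\{0,1\}$, define the recorded signal and the tape coordinate by

$$S(t)=\frac18\sum_{i\in\mathbb Z}\sigma_i\beta(Nt-i),\qquad\theta(x)=\int_0^x\frac{dz}{u(z)}\quad(0\le x<1).$$

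Let $\tau=1/32$. Fix a smooth function $\zeta$ on the circle, with values in $[0,1]$, that vanishes near $0$ and equals $1$ outside $[-\tau,\tau]$. The edge profile and the shape in frame $n$ are

$$w_n(x)=\zeta(x)Y(x)S(\theta(x)-n\tau),\qquad B_n=\{\sin2\pi(y-w_n(x))>0\}. \tag{15}$$

The video is $F_n=\mathbf 1_{B_n}$. It has one layer with constant texture and no lighting change. All other layers are empty.

### B. Regularity

*Lemma 4 (Admissibility):* For every choice of the bits, (15) defines a layer with zoom range $(U/V)^{s+1}$.

*Proof:* We begin with the shapes. The derivatives of $u$ are bounded independently of $N,U,V$. Locally, $Y$ is a constant times a power of $u$. Hence $|Y^{(k)}|\lesssim Yu^{-k}$, and $|\theta^{(k)}|\lesssim u^{-k}$ for $k\ge1$. Also $|S^{(k)}|\lesssim N^k$. The chain rule and (14) give

$$|w_n^{(k)}|\lesssim Y(N/u)^k\le(u/N)^{s-k},\qquad0\le k\le\lceil s\rceil. \tag{16}$$

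This bounds the derivatives up to order $k=\lceil s\rceil-1$. For the Hölder constant, take $x,x'$ at distance $h$, and a small constant $c$. If $h\le c\max\{u(x),u(x')\}/N$, then $u$ varies by a bounded factor between the two points, and we use (16) at order $k+1$. Otherwise we use (16) at order $k$ at both points. In either case,

$$|w_n^{(k)}(x)-w_n^{(k)}(x')|\lesssim h^{s-k}.$$

Thus $\|w_n\|_{C^s}\lesssim1$, and $B_n$ is a shape.

We next construct the motion. Fix a smooth function $p$ of period $1/2$ with $p(y)=y$ for $|y|\le1/8$. Consider the vector field

$$Q(x,y)=\big(u(x)p'(y),\ \gamma(x)p(y)\big),\qquad\gamma=\frac{uY'}{Y}=-u_1'+s\,u_2'.$$

The last equality uses the disjoint supports of $b_1$ and $b_2$. It shows that all derivatives of $Q$ are bounded independently of the parameters.

In the strip $|y|\le1/8$, the flow of $Q$ satisfies $\dot x=u(x)$ and keeps $y/Y(x)$ constant. By (14), points of the graph of $w_{n-1}$ stay in this strip. After time $\tau$, that graph becomes the graph of

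$$w^*(x)=\zeta(x^-)Y(x)S\big(\theta(x^-)-(n-1)\tau\big),$$

where $x^-$ is the point that flows to $x$.

If $x\notin[-\tau,2\tau]$, then $\zeta(x)=\zeta(x^-)=1$ and $\theta(x^-)=\theta(x)-\tau$. Hence $w^*(x)=w_n(x)$. If $x\in[-2\tau,3\tau]$, then both $x$ and $x^-=x-\tau$ lie in $I_1$. There, each of $w^*$ and $w_n$ is locally $N^{-m}$ times a fixed cutoff times a translate of $S$. Since $\|S\|_{C^m}\lesssim N^m$, the difference $a_n=w_n-w^*$ satisfies $\|a_n\|_{C^m}\lesssim1$.

Apply the flow for time $\tau$, and then the shear $(x,y)\mapsto(x,y+a_n(x))$. This map commutes with the shift of $y$ by $1/2$, and carries the band $B_{n-1}$ onto $B_n$. Let $\varphi_n$ be its inverse. Its displacement is bounded in $C^m$, and its Jacobian is bounded below. All these bounds depend only on $s$ and $m$, so $\varphi_n$ is a motion.

Finally, put $\mu(x)=1/(u(x)Y(x))$. Then

$$\operatorname{div}(\mu Q)=\partial_x\Big(\frac{p'(y)}{Y}\Big)+\partial_y\Big(\frac{Y'p(y)}{Y^2}\Big)=0.$$

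Both the flow and the shears preserve $\mu(x)\,dx\,dy$. The Jacobian of any composition of the $\varphi_n$ is therefore a ratio of two values of $\mu$. Since $uY=N^{-m}(u_2/V)^{s+1}$, condition (3) holds with $Z=(U/V)^{s+1}$. ∎

### C. Information Content

*Lemma 5 (The capacity of the tape):* There is a constant $C_0$ with the following property. Assume (11), $(U/V)^{s+1}\le Z$, $N\ge C_0$ and $\eta\ge C_0\varepsilon^2$. Then

$$H(\varepsilon,T,Z)\gtrsim NT\quad\text{if }T\ge8/U,\qquad H_0(\varepsilon,T,Z)\gtrsim NT\quad\text{if }T\ge144/V.$$

*Proof:* Put $\theta_2=\theta(3/8)\le1/V$. In frame $n$, the interval $I_2$ displays the part of $S$ on

$$[\theta_2-n\tau,\ \theta_2+1/(4U)-n\tau].$$

Let $n_i=(\theta_2-i/N)/\tau$. For $N\ge8$, the bump of bit $i$ is displayed entirely whenever $n_i\le n\le n_i+4/U$.

Keep the bits with $T/4\le n_i\le T/2$, and set the others to zero. Their number is $L\asymp NT$. If $T\ge8/U$, each is displayed in at least $3/U$ of the frames $1,\dots,T$.

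Two videos of this family satisfy

$$\|F_n-F_n'\|^2=2\int_0^1|w_n-w_n'|\,dx,$$

where primes now refer to the second video. A displayed bump has area $\asymp\eta U/N$, and different bumps have disjoint supports. Each differing bit thus contributes $\gtrsim\eta/N$ to the sum over the frames.

Property 2 yields $2^{L/8}$ videos whose mutual distortions are $\gtrsim L\eta/(NT)\asymp\eta$. For large $C_0$ these exceed $4\varepsilon^2$, so no two of the videos can share a reconstruction. This proves the first bound.

If $T\ge144/V$, each retained bit has $n_i\ge36/V$. Hence $(i+1)/N=\theta_2-n_i\tau+1/N\le0$. All the videos then have $w_0=0$, which proves the second bound. ∎

## V. The Rate and Its Application to Video Coding

### A. The Bit Rate

*Theorem 1 (The bit rate of long videos):* Let $m>s\ge2$, and let $K$ and $R$ be given by (1). For all sufficiently small $\varepsilon$, all $T\ge1$ and all $1\le Z\le\infty$, the videos of Definition 2 satisfy

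$$K+TR\ \lesssim\ H(\varepsilon,T,Z)\ \lesssim\ \min\{ZK+TR,\ TK\}. \tag{17}$$

The constants are independent of $\varepsilon$, $T$ and $Z$. In particular, the lower and upper limits of $H(\varepsilon,T,Z)/T$ as $T\to\infty$ are both of order $R$.

*Proof:* Multiplying $\varepsilon$ by a constant changes $K$ and $R$ by constant factors. For the upper bound it is therefore enough to reach distortion $O(\varepsilon^2)$.

Coding every frame separately by Property 1(c) gives $H\lesssim TK$. This settles the case $R=K$. If $R<K$, then $Z$ is finite and $R^{m+1}=ZK^{s+1}$. Take

$$\delta=R^{-m/2},\qquad G=\lfloor K/R\rfloor.$$

Since $\varepsilon^2=K^{-s}$, we have

$$1/r=R,\qquad ZK\delta^2/\varepsilon^2=R,\qquad G\delta^2\le\varepsilon^2/Z,\qquad G\le K\le1/\varepsilon.$$

Thus (8) holds, and Lemmas 2 and 3 give $H\lesssim ZK+TR$.

For the lower bound, first consider motionless bands as in (15), with profiles

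$$w(x)=\tfrac18L^{-s}\sum_{i=0}^{L-1}\sigma_i\beta(Lx-i). \tag{18}$$

Property 2 gives $2^{L/8}$ of them with mutual distortions $\gtrsim L^{-s}$. Taking $L=\lfloor cK\rfloor$, with $c$ small, gives $H\gtrsim K$.

Next, define $K_1\asymp K$ by $K_1^{-s}=C_0\varepsilon^2$, and choose

$$N=\Big\lfloor\min\{K_1,(ZK_1^{s+1})^{1/(m+1)}\}\Big\rfloor,\qquad V=N^{-\frac{m-s}{s+1}},\qquad U=\min\{1,VZ^{\frac1{s+1}}\}.$$

Then $N\asymp R$, condition (11) holds, the zoom range is at most $Z$, and $\eta=(U/N)^s$.

We claim that $U/N\ge1/K_1$. If $U=1$, this follows from $N\le K_1$. Otherwise,

$$(U/N)^{s+1}=ZN^{-m-1}\ge K_1^{-s-1}.$$

Hence $\eta\ge C_0\varepsilon^2$, and Lemma 5 gives $H\gtrsim TR$ whenever $T\ge8K_1/N$. For smaller $T$ we have $TR\lesssim K$, and the bound $H\gtrsim K$ suffices. ∎

By (1), the rate reaches that of separate frame coding when $Z$ reaches $\varepsilon^{-2(m-s)/s}$.

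### B. The Cost of Drift

For the rest of this section $Z$ is fixed and finite, and constants may depend on it. Put

$$G_*=K^{\frac{m-s}{m+1}}=\varepsilon^{-\frac{2(m-s)}{s(m+1)}}.$$

Then

$$R\asymp\varepsilon^{-\frac{2(s+1)}{s(m+1)}}=\frac K{G_*}=\Big(\frac{G_*}{\varepsilon^2}\Big)^{1/m}. \tag{19}$$

*Theorem 2 (Prediction from an exact initial state):* Let $m>s\ge2$ and fix $1\le Z<\infty$. For all sufficiently small $\varepsilon$ and all $T\ge1$,

$$\frac{H_0(\varepsilon,T,Z)}{T}\asymp\Big(\frac{\min\{T,G_*\}}{\varepsilon^2}\Big)^{1/m}. \tag{20}$$

*Proof:* If $T\ge G_*$, the upper bound follows from $H_0\le H$, (17) and (19). If $T<G_*$, take $\delta=\varepsilon/\sqrt T$ and $G=T$, so that (8) holds. The last statements of Lemmas 2 and 3 give distortion $O(\varepsilon^2)$ with $O(T\delta^{-2/m})$ bits, as required.

For the lower bound, suppose first that $T\ge144$. With a small constant $c\le1/144$, put

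$$M=\max\{1,\ c\min(T,G_*)\},\qquad U=V=1/M,\qquad N=\big\lfloor(M/(C_0\varepsilon^2))^{1/m}\big\rfloor.$$

The motion preserves area, $\eta=MN^{-m}\ge C_0\varepsilon^2$, and $T\ge144/V$.

Condition (11) reads $M^{s+1}\le N^{m-s}$. This is clear if $M=1$. Otherwise $M\le cG_*$, and the identity $G_*^{s+1}=(G_*/\varepsilon^2)^{(m-s)/m}$ gives

$$\frac{M^{s+1}}{N^{m-s}}\lesssim\Big(\frac M{G_*}\Big)^{s+s/m}.$$

The left side is at most $1$ for small $c$. Lemma 5 now gives $H_0\gtrsim NT$.

If $T<144$, start from $w_0=0$. Apply one shear, whose profile is (18) with $L^{-m}$ in place of $L^{-s}$, and keep the picture still afterwards. Property 2 with $L\asymp\varepsilon^{-2/m}$ gives $H_0\gtrsim\varepsilon^{-2/m}$. ∎

The cost per frame thus starts at the cost of one motion field. It grows like $T^{1/m}$ until it reaches $R$.

### C. GOP Size and Scalability

*Corollary 1:* Fix $Z<\infty$, under the assumptions of Theorem 1.

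(a) If groups of $G$ frames are coded independently, each with distortion at most $\varepsilon^2$, the optimal worst-case number of bits per frame is of order $R\,(1+G_*/G)$. It is of order $R$ if and only if $G\gtrsim G_*$.

(b) For each $T$, there is a single embedded code whose prefixes of length $O(H(\varepsilon,T,Z))$ give distortion at most $\varepsilon^2$, for all sufficiently small $\varepsilon$.

*Proof:* By (17), $H(\varepsilon,G,Z)\asymp K+GR$. Dividing by $G$ and using (19) proves (a). For (b), concatenate optimal fixed-length codes for the accuracies $2^{-j}$. Their lengths form two geometric series, each dominated by its last term. ∎

Table I compares the resulting rates for the usual cartoon regularity $s=2$. In this case $G_*=\varepsilon^{-(m-2)/(m+1)}$.

TABLE I. Order of the worst-case number of bits per frame, for $s=2$ and $m>2$.

| Setting | Bits per frame |
|---|---|
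| One frame, previous state known exactly, fixed finite $Z$ | $\varepsilon^{-2/m}$ |
| Long video, fixed finite $Z$ | $\varepsilon^{-3/(m+1)}$ |
| Independent groups of fixed size | $\varepsilon^{-1}$ |
| Long video, unlimited zoom | $\varepsilon^{-1}$ |

For $m=5$ and fixed finite $Z$, for example, the best distortion at $b$ bits per frame is of order $b^{-4}$. Counting only the motion would predict $b^{-5}$. A fixed GOP size, such as the 16 frames used in [1], limits the asymptotic decay to $b^{-2}$, whatever dictionary and pursuit algorithm are used.

## VI. Conclusions

We have determined the order of the worst-case bit rate of long layered cartoon videos, for pictures of bounded $C^s$ regularity and changes of bounded $C^m$ regularity, with $m>s\ge2$. For a fixed finite zoom range, the rate is governed jointly by the regularity of the pictures and that of the motion. Details that are invisible in one motion field can become visible later, and every coder must pay for them. Independent groups of pictures reach the optimal order only if their length grows like the power $G_*$ of the accuracy.

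Two questions remain open. Our decoder searches the model for a layer that agrees with the bitstream, and we have not shown that the same rate can be reached efficiently. Our lower bound also relies on edges, so it does not determine the rate of videos that have none.
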